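# Optimality of a Weighted Bootstrap of the Mean at Every Population with Finite Variance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Efron's bootstrap [7] is one of many ways to weight observations at random, and the basic question about the others is whether any of them is better. Haeusler, Mason and Newton [10] suggested that weights whose distribution depends on the data might be. They constructed iid weights of this kind and found that, under moment and smoothness conditions, these tie with Efron's. Here we show that, after one small change, their scheme is optimal up to an absolute constant at every population with positive finite variance and at every sample size. Efron's bootstrap does not have this property.

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ on the real line with mean $\mu$ and variance $0<\sigma^2<\infty$. The object to be estimated is

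$$(1.1)\qquad H_n(t,F)=P(\sqrt n(\bar X_n-\mu)/\sigma\le t).$$

Efron's estimate is $H_n^*=H_n(\cdot,F_n)$, where $F_n$ is the empirical distribution. Writing $\|\cdot\|$ for the supremum norm, we judge an estimate $\tilde H$ by its risk

$$(1.2)\qquad R_n(\tilde H,F)=E_F\|\tilde H-H_n(\cdot,F)\|.$$

Singh [17] proved that, with three moments, the error of $H_n^*$ is $o(n^{-1/2})$ for non-lattice $F$ but not for lattice $F$. Hall [12] studied its rate under weaker moment conditions. Beran [2] and Singh and Babu [18] established asymptotic optimality properties under regularity conditions, and Bhattacharya and Qumsiyeh [3] compared the bootstrap with empirical Edgeworth expansions. For the choice of weights see Hall and Mammen [13], Barbe and Bertail [1] and Owen [16]. This theory does not say what accuracy is attainable at an arbitrary population, where an Edgeworth expansion may fail because of heavy tails, arithmetic structure or a small sample.

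We prove three results.

1. For every $F$ with $0<\sigma^2<\infty$ and every $n$, the weighted bootstrap is minimax, up to an absolute constant, over a neighbourhood of $F$ of chi-square radius $O(1/n)$. Even a statistician who is told that the population is either $F$ or one suitably chosen neighbour can gain only a constant factor.
2. If $F$ has six moments and standardized fourth moment at least $3/2$, the maximal risk of the weighted bootstrap over vanishing tilts of $F$ is asymptotically no larger than Efron's. For lattice $F$ with six moments it is asymptotically at most half of Efron's.
3. The first property fails by a power of $n$ for Efron's bootstrap. It also fails by a power of $n$ for iid weights with any fixed distribution having four moments.

No form of Cramér's condition is imposed on $F$. The reason is that the part of $H_n(\cdot,F)$ missed by a truncated Edgeworth expansion turns out to be a part that no method can estimate.

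Our benchmark is a local version of the modulus of continuity of Donoho and Liu [6], as used by Cai and Low [4]. Dang, Lee, Song and Valiant [5] use a related notion for estimating the mean itself. The handling of the tails is in the spirit of Hall's leading term method [11]. We do not evaluate the constants, one of which comes from a compactness argument.

## 2 Weights determined by the data

Let $\sigma_n^2$ be the variance of $F_n$ and put $a_i=(X_i-\bar X_n)/(\sigma_n\sqrt n)$, so that $\sum a_i^2=1$. For weights $Y_1,\dots,Y_n$ which are iid given the data, set

$$(2.1)\qquad H_n^Y(t)=P\Big(\sum_{i=1}^n a_iY_i\le t\ \Big|\ X_1,\dots,X_n\Big).$$

If $\sigma_n=0$, take both $H_n^Y$ and $H_n^*$ to be the standard normal distribution function $\Phi$.

Two random variables with first three moments $0,1,1$ are given in [10]. The variable $Y^{(2)}$ takes the values $(1\pm\sqrt5)/2$ and has fourth moment 2. The variable $Y^{(4)}$ has density $\frac1{100},\frac1{40},\frac{19}{30},\frac{11}{60},\frac1{12},\frac{13}{200}$ on the six unit intervals from $-3$ to $3$, and has fourth moment 4. Put

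$$(2.2)\qquad \gamma_n=4-\frac{3}{n\sum a_i^4},\qquad \gamma=\max(\gamma_n,\,2+n^{-1/3}).$$

Let $Y_i$ be a copy of $Y^{(4)}$ with probability $\gamma/2-1$, and a copy of $Y^{(2)}$ otherwise. Unless stated otherwise, $H_n^Y$ refers to these weights. The only change from [10] is the floor in (2.2), which replaces a return to multinomial weights when $\gamma_n\le2$.

For a constant $A\geq 1$, let $\mathcal N_n(F)$ consist of the distributions $G$ with

$$(2.3)\qquad \tfrac12\le \frac{dG}{dF}\le2,\qquad \int\Big(\frac{dG}{dF}-1\Big)^2dF\le \frac An,$$

and define

$$\omega_n(F)=\sup_{G\in\mathcal N_n(F)}\|H_n(\cdot,G)-H_n(\cdot,F)\|.$$

A neighbour cannot introduce remote mass that $F$ does not have. Allowing that would make the benchmark trivial.

**THEOREM 2.1.** *There are absolute constants $A$ and $C$ such that for every $F$ with $0<\sigma^2<\infty$ and every $n\ge1$,*

$$(2.4)\qquad \sup_{G\in\mathcal N_n(F)}R_n(H_n^Y,G)\le C\,\omega_n(F).$$

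*Consequently there is a $G_0\in\mathcal N_n(F)$ such that every estimate $\tilde H$, even one designed for $F$ and $G_0$, satisfies*

$$(2.5)\qquad \sup_{G\in\mathcal N_n(F)}R_n(H_n^Y,G)\le 8e^AC\max\{R_n(\tilde H,F),R_n(\tilde H,G_0)\}.$$

All these quantities are invariant under changes of location and scale, so we may take $\mu=0$ and $\sigma=1$. Let $F_\theta$ agree with $F$ outside $[-\sqrt n,\sqrt n]$ and have $F$-density proportional to $e^{\theta x/\sqrt n}$ inside. Put

$$\bar R_n(\tilde H)=\sup_{|\theta|\le(\log n)^{-2}}R_n(\tilde H,F_\theta).$$

The laws of samples of size $n$ from these tilts and from $F$ merge in total variation.

**THEOREM 2.2.** *Let $F$ be fixed, with mean 0, variance 1 and $EX_1^6<\infty$. If $EX_1^4\ge3/2$, then*

$$\limsup_{n\to\infty}\bar R_n(H_n^Y)/\bar R_n(H_n^*)\le1.$$

*If $F$ is lattice, this upper limit is at most $1/2$, whatever the value of $EX_1^4$.*

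**THEOREM 2.3.** *(a) There are a distribution $F$ with bounded support and an infinite sequence of sample sizes along which*

$$\omega_n(F)=O(1/n),\qquad R_n(H_n^Y,F)=O(1/n),\qquad R_n(H_n^*,F)\ge n^{-5/6}.$$

*(b) Let $\tilde H$ be given by (2.1) with any fixed weight distribution having mean 0, variance 1 and finite fourth moment. There are uniformly bounded populations $F^{(n)}$ with*

$$\omega_n(F^{(n)})=O(n^{-3/2}\log n),\qquad \liminf_{n\to\infty} nR_n(\tilde H,F^{(n)})>0.$$

## 3 ASYMPTOTIC EXPANSIONS UNDER A SECOND MOMENT

In Sections 3 to 5, the constants $c,C$ and those implicit in $\lesssim$ and $O(\cdot)$ are absolute. A hat denotes the Fourier–Stieltjes transform. Put $\phi=\Phi'$, $\psi(y)=y^2\min(1,|y|)$ and

$$\mathcal E[k_3,k_4](t)=\Phi(t)-\phi(t)\Big\{\frac{k_3}6(t^2-1)+\frac{k_4}{24}(t^3-3t)+\frac{k_3^2}{72}(t^5-10t^3+15t)\Big\}.$$

The transform of this function is $e^{-s^2/2}\{1+k_3(is)^3/6+k_4s^4/24-k_3^2s^6/72\}$.

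We use three standard tools. First, for a distribution function $H$ and bounded $k_3,k_4$, Esseen's inequality [9, XVI.3] reads

$$(3.1)\qquad \|H-\mathcal E\|\lesssim\int_{|s|\le M}|\hat H-\hat{\mathcal E}|\frac{ds}{|s|}+\frac1M.$$

Second, for distribution functions $H_1,H_2$ and a smooth $w$ of compact support, integration by parts gives

$$(3.2)\qquad \Big|\int w\,(\hat H_1-\hat H_2)\,ds\Big|\le C_w\|H_1-H_2\|.$$

Third, fix an even Schwartz function $K$ whose Fourier transform equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$, and let $K_M(t)=MK(Mt)$. For right-continuous $\Delta$ of bounded variation, Fourier inversion gives

$$(3.3)\qquad \|K_M*\Delta\|\lesssim\int_{|s|\le M}|\hat\Delta|\frac{ds}{|s|},\qquad \|\Delta-K_M*\Delta\|\lesssim\int_{|s|\ge M/2}|\hat\Delta|\frac{ds}{|s|},$$

the first bound requiring $\Delta(\pm\infty)=0$. Both left sides are also $O(\|\Delta\|)$.

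**LEMMA 3.1.** *Let $\xi_i$ be independent and centered, with variances $s_i^2$ summing to 1. Let $B_i$ be events, and suppose that*

$$r_i=E[|\xi_i|^5;B_i]+E[\psi(\xi_i);B_i^c]$$

*satisfy $\sum r_i\le r\le1$. Put $k_3=\sum E[\xi_i^3;B_i]$ and $k_4=\sum E[\xi_i^4;B_i]-3\sum s_i^4$. Then the distribution function $H$ of $\sum\xi_i$ satisfies*

$$|\hat H(s)-\hat{\mathcal E}[k_3,k_4](s)|\lesssim r|s|e^{-s^2/8},\qquad |s|\le cr^{-1/3}.$$

PROOF. Hölder's inequality gives $s_i^5\lesssim r_i$, $|k_3|\le r^{1/3}$, $|k_4|\lesssim r^{2/3}$ and $\sum E\psi(\xi_i)\le2r^{1/3}$. For $|s|\le cr^{-1/10}$, expand $e^{is\xi_i}$ to fourth order on $B_i$ and to second order on $B_i^c$. Taking logarithms and summing yields

$$\log\hat H(s)=-s^2/2+k_3(is)^3/6+k_4s^4/24+O(r(s^2+|s|^5)).$$

Exponentiation leaves an error $O(r(s^2+s^{12})e^{-s^2/2})$.

For the remaining $s$, symmetrization gives

$$|Ee^{is\xi_i}|^2\le1-s^2s_i^2+Cs^2(1+|s|)E\psi(\xi_i).$$

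Thus both transforms are $O(e^{-s^2/4})$, which in this range is $O(r|s|e^{-s^2/8})$. ∎

**LEMMA 3.2.** *For every sample with $\sigma_n>0$,*

$$\Big\|H_n^Y-\mathcal E\Big[\sum a_i^3,\ (\gamma-3)\sum a_i^4\Big]\Big\|\lesssim\sum|a_i|^5.$$

PROOF. Let $r=\sum|a_i|^5$ and $p=\gamma/2-1$. If $n\sum a_i^4\ge2$, then $p\ge1/4$. Otherwise $r\le(2/n)^{5/4}$, while $p\ge n^{-1/3}/2$. In both cases $p\gtrsim r^{1/3}$.

Since $Y^{(4)}$ has a density, $|Ee^{ixY_1}|\le1-cp\min(1,x^2)$. Also $\sum\min(1,s^2a_i^2)$ increases with $|s|$ and is at least $s^2-s^4r^{2/3}$. Hence $|\hat H_n^Y(s)|\le\exp(-c'r^{-1/3})$ for $|s|\ge cr^{-1/3}$. Now apply Lemma 3.1 with each $B_i$ the whole space, and (3.1) with $M=1/r$. We may assume here that $r$ is small, as the claim is otherwise trivial. ∎

We next split the population at the level which the sample is just able to reach. Let $\nu$ be $n$ times the law of $y=X_1/\sqrt n$, so that $\int y\,d\nu=0$ and $\int y^2d\nu=1$. Choose $b\ge0$ and a function $0\le\tau\le1$, equal to 1 for $|y|>b$ and to 0 for $|y|<b$, with $\int\tau\,d\nu=1$. Set

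$$B=[-b,b],\qquad u=\int\psi\tau\,d\nu,\qquad \rho^6=\int_By^8d\nu,\qquad \lambda_j=\int_By^jd\nu.$$

Until Lemma 4.3 we assume $u\le\varepsilon$. The constant $A$ is chosen in Section 4, and $\varepsilon$ is then taken small in terms of $A$; in particular $A\varepsilon^{1/3}\le1$. The constants that precede this choice do not depend on $A$.

Clearly $\rho\le b\le u^{1/3}$. Hölder's inequality gives $\int y^2\tau\,d\nu\le2u^{2/3}$, and then

$$(3.4)\qquad n^{-1/2}\lesssim\rho\le b\le u^{1/3},\qquad \int_B|y|^jd\nu\le\rho^{j-2}\ \ (2\le j\le8),\qquad \int\psi\,d\nu\le u+\rho.$$

Outside $B$ we have $b^2|y|\le by^2\le\psi(y)$. Define the influence functions

$$I_3=\Big(y^3-\frac{3y}n-\frac32\lambda_3y^2\Big)1_B,\qquad I_4=\Big(y^4-\frac{4\lambda_3y}n-2\lambda_4y^2\Big)1_B,$$

and put $\bar I_j=n^{-1}\int I_j\,d\nu$ and $v_j^2=\int(I_j-\bar I_j)^2d\nu$.

The next lemma serves for both neighbours and samples. For a measure $\pi$ of mass $n$ write

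$$m=\int y\,d\pi,\qquad h=\int y^2d\pi-1,\qquad \sigma_\pi^2=1+h-\frac{m^2}n,\qquad y'=\frac{y-m/n}{\sigma_\pi},$$

$$\Lambda_j=\int_B(y')^jd\pi,\qquad U=\int_{B^c}\psi\,d\pi,\qquad \delta_j=\int_By^jd(\pi-\nu),\qquad D=\sum_{j=1}^4\rho^{1-j}|\delta_j|.$$

**LEMMA 3.3.** *There is a $c_0>0$ such that, if $\eta:=\rho|m|+|h|\le c_0$, then*

$$(3.5)\qquad \Lambda_j-\lambda_j=\int I_j\,d(\pi-\nu)+O\big(\rho^{j-3}(u+U+\rho^3D^2)\big),\qquad j=3,4.$$

*Moreover $|y'|\lesssim|y|$ outside $B$, and $\int_B|y'|^5d\pi\lesssim\int_B|y|^5d\pi+\rho^3$.*

PROOF. By (3.4), $m^2/n\lesssim\eta^2$, $|m|/n\lesssim\rho\eta$ and $\sigma_\pi^{-j}=1-jh/2+O(\eta^2)$. The last two assertions follow. The binomial theorem, with $\int|y|\,d\pi\lesssim\sqrt n$, gives

$$\Lambda_3=\lambda_3+\delta_3-3m/n-\tfrac32\lambda_3h+O(U+\rho\eta^2+\eta|\delta_3|),$$

$$\Lambda_4=\lambda_4+\delta_4-4\lambda_3m/n-2\lambda_4h+O(\rho^2\eta^2+\rho\eta|\delta_3|+\eta|\delta_4|).$$

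Here $m=\delta_1+O((u+U)/b^2)$ and $h=\delta_2+O((u+U)/b)$. Since $\eta\le1$, these relations also give $\rho\eta^2\lesssim\rho^3D^2+u+U$. Finally, $\eta|\delta_j|\le\rho^{j-3}(\rho\eta^2+\rho^3D^2)$. ∎

For $G\in\mathcal N_n(F)$, let $g$ be $dG/dF$ as a function of $y$, and take $\pi=g\nu$. With $a^2=\int(g-1)^2d\nu\le A$, we have $D\le4a$, $U\le2u$ and $\eta\le2a\rho+2u^{2/3}\le c_0$. Write

$$H_G=H_n(\cdot,G),\qquad \mathcal E_G=\mathcal E[\Lambda_3,\Lambda_4-3/n].$$

Lemmas 3.1 and 3.3 give

$$(3.6)\qquad |\hat H_G(s)-\hat{\mathcal E}_G(s)|\lesssim u|s|e^{-s^2/8},\qquad |s|\le cu^{-1/3}.$$

## 4 LOWER BOUNDS ON RATES OF CONSISTENCY

Write $\omega=\omega_n(F)$. The skewness of a population can be stationary under all reweightings, so $v_3$ can vanish. We first show that skewness and kurtosis cannot be stationary together.

**LEMMA 4.1.** *Let $u\le\varepsilon$. Then $v_3\ge c\rho^2$ or $v_4\ge c\rho^3$. If $n\lambda_4<5/2$, then $v_3\ge c/n$.*

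PROOF. Put $Z=X_11[|X_1|\le b\sqrt n]$, $\ell=\rho\sqrt n\gtrsim1$, $\beta=EZ^3$ and $\kappa=EZ^4=n\lambda_4$. Then $E|Z|^j\le\ell^{j-2}$ for $2\le j\le8$, with equality at $j=8$. The variables

$$V_3=Z^3-3Z-\tfrac32\beta Z^2,\qquad V_4=Z^4-4\beta Z-2\kappa Z^2$$

have standard deviations $nv_3$ and $n^{3/2}v_4$. Suppose these are at most $\alpha\ell^2$ and $\alpha\ell^3$, for a small absolute $\alpha$. By the choice of $\varepsilon$ we may assume $|EZ|+|EZ^2-1|\le\alpha$.

The triangle inequality in $L^2$ gives $\ell^3\le\alpha\ell^3+C\kappa^{3/2}$, so $\kappa\gtrsim\ell^2$. Applying the Cauchy–Schwarz inequality to $\mathrm{Cov}(Z,V_3)$ and to $\mathrm{Cov}(Z^2,V_3)-\mathrm{Cov}(Z,V_4)$ gives

$$\kappa-3-\tfrac32\beta^2=O(\alpha\ell^2),\qquad \tfrac12\beta(\kappa+3)=O(\alpha\ell^3).$$

Hence $\beta=O(\alpha\ell)$, $\kappa=3+O(\alpha)$ and $\ell=O(1)$. Now $\mathrm{Cov}(Z^3,V_3)=O(\alpha)$ gives $EZ^6=9+O(\alpha)$, whereas $\mathrm{Cov}(Z^2,V_4)=O(\alpha)$ gives $EZ^6=15+O(\alpha)$. This is a contradiction.

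Finally, if $\kappa<5/2$, then $\mathrm{Cov}(Z,V_3)\le-1/4$, which proves the last assertion. ∎

**PROPOSITION 4.2.** *For suitable absolute $A$ and $\varepsilon$, if $u\le\varepsilon$, then*

$$(4.1)\qquad u+v_3+\|H_F-\mathcal E_F\|\lesssim\omega.$$

PROOF. *Step 1: the tails.* By reflection we may assume that $\tau^+=\tau1[y>0]$ satisfies $\int\psi\tau^+d\nu\ge u/2$. Take $g=1+\tau^+-n^{-1}\int\tau^+d\nu$. This defines a neighbour $G$ with $m=O(u^{1/3})$ and $\sigma_\pi=1+O(u^{2/3})$.

Let $J(x)=e^{ix}-1-ix+x^2/2$ and $\Psi_G(s)=\int J(sy')g\,d\nu$, so that

$$\hat H_G(s)=\{1+(\Psi_G(s)-s^2/2)/n\}^n.$$

We have $|J(x)|\lesssim\psi(x)$ and $|J'(x)|\lesssim\min(x^2,|x|)$. By (3.4), for $|s|\le1$,

$$\Psi_G(s)-\Psi_F(s)=\int J(sy)\tau^+d\nu+O(u^{2/3}(u+\rho)),$$

$$e^{s^2/2}(\hat H_G-\hat H_F)(s)=(1+O(u^{1/3}))(\Psi_G-\Psi_F)(s).$$

For $x>0$,

$$\mathrm{Re}\{(1+i)J(x)\}=(\cos x-1+x^2/2)+(x-\sin x)\ge c\psi(x).$$

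Apply (3.2) with a nonnegative test function supported in $[\frac12,1]$. We obtain $u\lesssim\omega+u^{4/3}+u^{2/3}\rho$, and so by Young's inequality

$$(4.2)\qquad u\lesssim\omega+\rho^3.$$

*Step 2: skewness and kurtosis.* The functions $s^je^{-s^2/2}$, $j=3,4,6$, are linearly independent on $[-1,1]$. Therefore (3.2) and (3.6) imply, for every neighbour,

$$(4.3)\qquad |\Lambda_3-\lambda_3|+|\Lambda_4-\lambda_4|\lesssim\omega+u.$$

Since $|I_j|\lesssim b^j$, for a large enough $C_1$ each of

$$g=1+\frac{I_3-\bar I_3}{v_3+C_1u},\qquad g=1+\frac{I_4-\bar I_4}{v_4/\sqrt A+C_1bu}$$

defines a neighbour. For the first, $D\le4$ and $\int I_3(g-1)d\nu\ge v_3-C_1u$. For the second, $D\le4\sqrt A$ and $\int I_4(g-1)d\nu\ge\sqrt Av_4-C_1Abu$. As $A\rho\le Ab\le1$, relations (3.5), (4.2) and (4.3) give

$$v_3+\sqrt A\,v_4\le C(\omega+\rho^3).$$

By Lemma 4.1 the left side is at least $c\sqrt A\rho^3$. Taking $A$ large gives $\rho^3\lesssim\omega$, and hence $u+v_3\lesssim\omega$.

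*Step 3: the oscillations.* The tilt $F_\theta$ has density $g_\theta=e^{\theta y-q(\theta)}$ on $|y|\le1$, where $q(\theta)$ is the normalizing constant. Both $\nu(|y|>1)$ and $|\int_{|y|\le1}y\,d\nu|$ are at most $u$. Thus, for $|\theta|\le1$, the function $q$ and its first four derivatives are $O(1/n)$, and

$$(4.4)\qquad \int(g_\theta-1)^2d\nu\lesssim\theta^2.$$

For large $A$ it follows that $F_\theta\in\mathcal N_n(F)$ when $|\theta|\le1/4$.

Let $m_\theta$ and $\sigma_\theta^2$ be the mean and variance of $\sum X_i/\sqrt n$ under $F_\theta$. On $|y|\le1$ we have $\partial_\theta^jg_\theta=(y^j+O(1/n))g_\theta$ for $j\le4$. By (3.4),

$$m_\theta'=1+O(u^{1/3}),\qquad \sigma_\theta=1+O(u^{1/3}).$$

Likewise the first four derivatives of $m_\theta$ are bounded, and those of $\sigma_\theta$ are $O(u^{1/3})$. For $|z|\le cu^{-1/3}$, the function

$$\chi_z(\theta)=(z-m_\theta)/\sigma_\theta$$

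therefore has $\chi_z'\le-1/2$ and four bounded derivatives.

Let $T$ be the distribution function of $\sum X_i/\sqrt n$ under $F$, conditioned on $\max|X_i|\le\sqrt n$. Then $\int e^{|z|}dT\lesssim1$ and

$$(4.5)\qquad H_{F_\theta}(t)=\int1[\chi_z(\theta)\le t]\,e^{\theta z-nq(\theta)}\,dT(z)+O(u).$$

Restrict the integral to $|z|\le cu^{-1/3}$, at a further cost of $O(u)$. Average it over $\theta$ with a fixed smooth density of compact support in $(-\frac14,\frac14)$, and call the result $\bar H$. Then

$$\|H_F-\bar H\|\lesssim\omega+u.$$

Three integrations by parts in $\theta$ show that the transform of $\bar H$ is at most

$$C|s|^{-3}\int(1+|z|)^3e^{|z|/4}dT\lesssim|s|^{-3}.$$

Put $\Delta=H_F-\mathcal E_F$ and $M=cu^{-1/3}$. By (3.3) and (3.6), $\|K_M*\Delta\|\lesssim u$. Writing $\Delta=(H_F-\bar H)+(\bar H-\mathcal E_F)$, we also get

$$\|\Delta-K_M*\Delta\|\lesssim\omega+u+M^{-3}.$$

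Hence $\|\Delta\|\lesssim\omega+u\lesssim\omega$. ∎

It remains to treat the case $u>\varepsilon$. Here no estimate can be accurate.

**LEMMA 4.3.** *If $u>\varepsilon$, then $\omega\ge c$.*

PROOF. Otherwise there is a sequence of pairs $(F,n)$ with $\int\psi\,d\nu>\varepsilon$ and $\omega\to0$. We pass to subsequences freely. To *perturb by $f$* means to take $g=1+f-n^{-1}\int f\,d\nu$. Let $S=\sum X_i/\sqrt n$.

*Case 1: the probability measures $y^2\nu(dy)$ converge weakly to a probability measure $\Gamma$, and $n\to\infty$.* Then $\Gamma$ is not concentrated at 0. Also $\hat H_F\to e^\Theta$, where

$$\Theta(s)=\int(e^{isy}-1-isy)y^{-2}d\Gamma.$$

Perturb by $af$, with $f=\min(1,y^2)$ and $0\le a\le\frac12$. Since $\omega\to0$,

$$\Theta(s\sqrt{1+aV})=\Theta(s)+a\Theta_1(s),$$

where $V=\int f\,d\Gamma>0$ and $\Theta_1$ is formed from $f\Gamma$. Thus $\Theta(\sqrt x)$ is affine in $x>0$. This forces $\Theta(s)=-s^2/2$, so that $\Gamma$ is concentrated at 0, a contradiction.

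*Case 2: these measures converge and $n$ is fixed.* Then $F$ converges, together with its second moment, to a standardized law. Small bounded continuous perturbations of this law leave $H_n$ unchanged, and hence also the standardized characteristic function near 0.

Differentiating with respect to the perturbation shows that, for each small $s$, the function $e^{isx}$ agrees on the support with a quadratic in $x$. Exponentials are linearly independent, so the support has at most three points. But then a perturbation that changes the mean changes the ratio of the endpoints of the support of $H_n$, a contradiction.

*Case 3: the measures are not tight.* There are sets $E=\{|y|>R\}$, with $R\to\infty$, such that $\int_Ey^2d\nu\to V>0$. Perturbing by $1_E$ changes the law of $S$ by $o(1)$ in total variation. Therefore

$$(4.6)\qquad \sup_t|H_F(\sigma_\pi t+m)-H_F(t)|\to0,\qquad \sigma_\pi^2\to1+V,\quad m=\int_Ey\,d\nu.$$

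Fix $p<1/10$, small in terms of $V$. Define $\tau_p$ like $\tau$, but with $\int\tau_p\,d\nu=p$, and let $d=\int|y|\tau_p\,d\nu$. Eventually $|m|\le d$. Up to an error $p$ in total variation, $S$ is distributed as a sum $S'$ of iid terms bounded by $d/p$, with $|ES'|\le2d$.

If $\mathrm{Var}(S')/d^2\to\infty$, then $S'$ is asymptotically normal, and (4.6) fails for small $p$. Otherwise $S/d$ converges vaguely to a measure of mass at least $1-p$. By (4.6) this measure is invariant under an expanding affine map, so it is concentrated at one point $t_0$.

By reflection assume $d^{-1}\int_{y>0}y\tau_p\,d\nu\to d_0\ge\frac12$, and perturb by $a\tau_p1[y>0]$, with $0\le a\le1$. The law of $S$ changes by at most $p$ in total variation. Its variance tends to $1+aV_1-a^2V_2\ge\frac12$, for some $V_1$ and some $V_2\ge0$. Since $\omega\to0$, the large atom must keep its standardized position. Hence

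$$(t_0-ad_0)^2=t_0^2(1+aV_1-a^2V_2),\qquad 0\le a\le1.$$

The coefficients of $a^2$ cannot agree. ∎

## 5 THE RISK OF THE WEIGHTED BOOTSTRAP

PROOF OF THEOREM 2.1. The risk never exceeds 1, so by Lemma 4.3 we may assume $u\le\varepsilon$. The constant $A$ is now fixed. Let the sample come from $G\in\mathcal N_n(F)$, and let $\pi$ put unit mass at each $y_i=X_i/\sqrt n$. Then $y_i'=a_i$.

Put $\zeta=\int I_3\,d(\pi-\nu)$ and $W=\int_{B^c}\min(1,y^2)\,d\pi$. Computing moments of sums of independent variables, and using (2.3), (3.4) and $\nu(B^c)\le1$, we find

$$EU\le2u,\qquad ED^2\lesssim1,\qquad E\zeta^2\lesssim v_3^2,\qquad E(\rho\delta_1)^4+E\delta_2^4\lesssim\rho^4,\qquad EW^2\lesssim u.$$

If $U\le1$, then all $|y_i|\le1$ and

$$\eta\le\rho|\delta_1|+|\delta_2|+2W+4u^{2/3}.$$

Thus the event $\{U\le1,\ \eta\le c_0\}$ fails with probability $O(u)$. On this event Lemma 3.3 applies, and the observations outside $B$ contribute $O(U)$ to $\sum|a_i|^j$ for $j=3,4,5$. Also $|\int I_4\,d(\pi-\nu)|\lesssim\rho^3D$. Write $E'$ for expectation restricted to this event. Then

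$$(5.1)\qquad E'\Big\{\Big|\sum a_i^3-\lambda_3-\zeta\Big|+\Big|\sum a_i^4-\lambda_4\Big|+\sum|a_i|^5\Big\}\lesssim u.$$

The fourth cumulant in Lemma 3.2 is

$$(5.2)\qquad (\gamma-3)\sum a_i^4=\sum a_i^4-\frac3n+(\gamma-\gamma_n)\sum a_i^4.$$

By (3.4), $n$ is large, so the last term vanishes unless $n\sum a_i^4\le2$. It is therefore always $O(1/n)$. If $n\lambda_4\ge5/2$, it is consequently $O(|\sum a_i^4-\lambda_4|)$. If $n\lambda_4<5/2$, it is $O(v_3)$ by Lemma 4.1. Thus the kurtosis restriction found in [10] costs no more than an error which is unavoidable anyway.

Lemma 3.2 and (5.1) now give

$$(5.3)\qquad E_G\|H_n^Y-\mathcal E_F\|\lesssim u+v_3.$$

Since $\|H_G-\mathcal E_F\|\le\omega+\|H_F-\mathcal E_F\|$, Proposition 4.2 proves (2.4).

For (2.5), choose $G_0$ with $\|H_{G_0}-H_F\|\ge\omega/2$. The Kullback–Leibler divergence of $G_0^n$ from $F^n$ is at most $A$. Hence $\int\min(dF^n,dG_0^n)\ge e^{-A}/2$ by [19, Lemma 2.6]. The triangle inequality gives

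$$R_n(\tilde H,F)+R_n(\tilde H,G_0)\ge e^{-A}\omega/4.\qquad ∎$$

We also record an upper bound for $\omega$. If $u\le\varepsilon$, then (3.1), (3.5) and (3.6) give

$$(5.4)\qquad \omega\lesssim u+v_3+\sup_{G\in\mathcal N_n(F)}\int_{cu^{-1/3}\le|s|\le1/u}|\hat H_G(s)|\frac{ds}{|s|}.$$

For a fixed $F$ satisfying Cramér's condition the integral is negligible, because $G\ge F/2$. The local minimax risk then has exact order $u+v_3$. If in addition $P(|X_1|>x)$ is of order $x^{-\alpha}$, this order is $n^{1-\alpha/2}$ for $2<\alpha<3$, $n^{3/\alpha-3/2}$ for $3<\alpha<6$, and $1/n$ for $\alpha>6$. The first of these rates also appears in Müller's [15] analysis of the bootstrapped $t$-statistic.

## 6 A COMPARISON WITH OTHER BOOTSTRAPS

In this section constants may depend on the population.

PROOF OF THEOREM 2.2. Put $\delta=(\log n)^{-2}$. All statements are uniform in $|\theta|\le\delta$. Since $EX_1^6<\infty$,

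$$u\le\Big(\int y^6\tau\,d\nu\Big)^{1/2}=o(1/n),\qquad v_3=O(1/n).$$

Under $F$, and by (4.4) also under $F_\theta$, the variable $n\zeta$ converges in law to a centered normal variable $\xi$. Its variance is that of $X_1^3-3X_1-\frac32(EX_1^3)X_1^2$. The second moments of $n\zeta$ are bounded.

Let $\Delta=H_F-\mathcal E_F$, $P_1(t)=-(t^2-1)\phi(t)/6$ and

$$Q_n=E\|\Delta-\xi P_1/n\|.$$

Then $Q_n$ has exact order $\|\Delta\|+1/n$. If $\xi$ is nondegenerate, this follows from its symmetry. Otherwise $F$ is supported on at most three points, so $H_F$ has a jump of at least $c/n$ and $\|\Delta\|\ge c/(2n)$.

If $EX_1^4\ge3/2$, then $\gamma-\gamma_n\to0$ in probability, and the last term of (5.2) has expectation $o(1/n)$. If $F$ is lattice, then $Q_n\ge cn^{-1/2}$. In either case Lemma 3.2 and (5.1) give

$$(6.1)\qquad E_{F_\theta}\|H_n^Y-\mathcal E_F-\zeta P_1\|=o(Q_n).$$

We claim that a small tilt merely displaces the oscillations:

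$$(6.2)\qquad H_{F_\theta}(t)-\mathcal E_F(t)=\Delta(m_\theta+\sigma_\theta t)+o(Q_n)\quad\text{uniformly in }t.$$

Indeed, $T-\mathcal E_F=\Delta+O(u)$, and $|(T-\mathcal E_F)(z)|\lesssim\min(Q_n,e^{-|z|})$. Insert this in (4.5) and integrate by parts, treating $|z|\le3\log n$ and its complement separately. We obtain (6.2) with the additional term

$$W_\theta(t)=\int_{-\infty}^{m_\theta+\sigma_\theta t}e^{\theta z-nq(\theta)}d\mathcal E_F(z)-\mathcal E_F(t)$$

on the right.

The transform of $W_\theta$ is $O(e^{-s^2/4})$, so $W_\theta=K_M*W_\theta+o(1/n)$ for $M=n^{1/4}$. By (3.5) and (4.4), $\|\mathcal E_{F_\theta}-\mathcal E_F\|\lesssim\delta v_3+u=o(1/n)$. Hence, by (3.3) and (3.6), convolution with $K_M$ reduces both $H_{F_\theta}-\mathcal E_F$ and $\Delta(m_\theta+\sigma_\theta\,\cdot)$ to $o(1/n)$. Thus $W_\theta=o(Q_n)$, proving (6.2).

Change variables to $z=m_\theta+\sigma_\theta t$, and note that $P_1(\chi_z(\theta))\to P_1(z)$ uniformly. From (6.1) and (6.2),

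$$(6.3)\qquad \bar R_n(H_n^Y)=(1+o(1))Q_n.$$

Now consider Efron's bootstrap, and put

$$\Delta^*=H_n^*-\mathcal E\Big[\sum a_i^3,\ \sum a_i^4-3/n\Big].$$

By (5.1) and (6.2), under $F$,

$$(6.4)\qquad \|H_{F_\theta}-H_n^*\|=\sup_z|\Delta(z)-\zeta P_1(z)-\Delta^*(\chi_z(\theta))|+o_P(Q_n).$$

Give $\theta$ the density $w(\theta/\delta)/\delta$, where $w$ is a smooth density supported in $[-1,1]$. For $|z|\le2\log n$, the variable $\chi_z(\theta)$ has a density $f_z$ with $\|f_z'''\|_1\lesssim\delta^{-3}$. Taking now $M=n^{2/5}$, we get

$$\|f_z-K_M*f_z\|_1\lesssim(M\delta)^{-3}=o(1/n).$$

Lemma 3.1, applied to the resample, gives $\|K_M*\Delta^*\|=O_P(n^{-3/2})$. Therefore $\int\Delta^*f_z=o_P(1/n)$, uniformly in these $z$. For $|z|>2\log n$, we have $\Delta(z)-\zeta P_1(z)=o_P(1/n)$.

By Jensen's inequality, the average of (6.4) over $\theta$ is thus at least $\|\Delta-\zeta P_1\|-o_P(Q_n)$. The likelihood ratios $dF_\theta^n/dF^n$ tend to 1 in probability, uniformly in $\theta$, and $\|\Delta-\zeta P_1\|/Q_n$ is uniformly integrable. It follows that $\bar R_n(H_n^*)\ge(1-o(1))Q_n$. With (6.3), this proves the first assertion.

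Finally let $F$ be lattice with span $h_0$, and put $j_n=h_0\phi(0)/\sqrt n$. Esseen's expansion [8] says that, up to $o(n^{-1/2})$, $\Delta(t)$ is $h_0\phi(t)/\sqrt n$ times a sawtooth which jumps from $-\frac12$ to $\frac12$ at the lattice points of $H_F$. Hence $Q_n\sim j_n/2$. Singh's corresponding expansion [17, Theorem 1], evaluated at 0, gives

$$H_n^*(0)-\mathcal E_F(0)=j_n/2+o_P(n^{-1/2}).$$

Choose $\theta=O(n^{-1/2})$ so that $m_\theta$ lies just to the left of a lattice point. By (6.2), $H_{F_\theta}(0)-\mathcal E_F(0)\sim-j_n/2$. Therefore $\bar R_n(H_n^*)\ge(1-o(1))j_n$. ∎

PROOF OF THEOREM 2.3. (a) Let $U_0$ be uniform on $\{0,1\}$ and $m_0=1$. For $j\ge1$ choose $n_j$ with $\log n_j\ge m_{j-1}$, and put

$$m_j=n_j^2m_{j-1},\qquad p_j=0.52(\log n_j)/n_j.$$

Let $U_j$ be uniform on $m_j^{-1}\mathbb Z\cap[0,100)$. Let the $n_j$ grow so fast that $\sum_{i>j}p_i\le n_j^{-2}$ and $p_0:=1-\sum_{j\ge1}p_j\ge\frac12$. Take $F=\sum_{j\ge0}p_jU_j$, $n=n_j$ and $\lambda=0.52\log n$. Then $u$ has order $n^{-3/2}$ and $v_3=O(1/n)$.

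For $G\in\mathcal N_n(F)$, reweighting changes the component $p_jU_j$ by at most $\sqrt{A\lambda}/n$ in variation norm. Also $|\hat U_j(s)|\le\pi/100$ for $1\le|s|\le\pi m_j$. Using components $0$ and $j$, we find in this range that

$$|\hat G(s)|^n\le\exp\{-cn(1-\cos s)-\lambda(1-\pi/100)+2\sqrt{A\lambda}\}.$$

For $|s|\le1$ the bound holds with just the first term of the exponent. Since $0.52(1-\pi/100)>0.503$, the integral in (5.4) is $O(n^{-1.003}\log n)$. Thus $\omega_n(F)=O(1/n)$, and Theorem 2.1 bounds the risk of $H_n^Y$.

Let $N$ be the number of observations drawn from components $i\ge j$. A resample avoids them with probability $(1-N/n)^n$. Given that it does, its sum lies in $m_{j-1}^{-1}\mathbb Z$ and has variance $O(n)$. Except on the exponentially unlikely event $\sigma_n=0$, Chebyshev's inequality shows that $H_n^*$ has a jump of at least

$$c(1-N/n)^n/(m_{j-1}\sqrt n).$$

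For $N\le\sqrt n$ we have $(1-N/n)^n\ge e^{-N-1}$. Since $N$ is binomial with mean $\lambda+o(1)$,

$$E(1-N/n)^n\ge ce^{-\lambda(1-1/e)}\ge cn^{-0.329}.$$

By (4.1), $H_F$ is within $O(1/n)$ of a continuous function. Hence, for large $j$,

$$R_n(H_n^*,F)\ge cn^{-0.829}/\log n-O(1/n)\ge n^{-5/6}.$$

(b) Let $P_\beta$ be the law with mean 0 and variance 1 on the roots of

$$x^3-\tfrac32\beta x^2-3x+\tfrac12\beta.$$

For $\beta=0$ its masses are $\frac16,\frac23,\frac16$, so it exists for all small $\beta$. Its third and fourth moments are $\beta$ and $3+\frac32\beta^2$.

Let $F^{(n)}$ be the mixture of $P_\beta$ with the uniform law on $[-\sqrt3,\sqrt3]$, the latter having weight $(\log n)^2/n$. Then $u$ has order $n^{-3/2}$ and $v_3=O(n^{-3/2}\log n)$. Because of the uniform component, $|\hat H_G|\le\exp(-c\log^2n)$ throughout the range of integration in (5.4). Hence $\omega_n(F^{(n)})=O(n^{-3/2}\log n)$.

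Let $\kappa_3,\kappa_4$ be the cumulants of the fixed weights. On $[-1,1]$ the transform of $\tilde H$ equals that of $\mathcal E[\kappa_3\sum a_i^3,\kappa_4\sum a_i^4]$ up to $o_P(1/n)$. Comparing coefficients of $s^4$ as in (4.3), we obtain

$$\liminf_{n\to\infty}nR_n(\tilde H,F^{(n)})\ge c\,\big|\kappa_4(3+\tfrac32\beta^2)-\tfrac32\beta^2\big|.$$

Take $\beta=0$ if $\kappa_4\ne0$, and a small $\beta\ne0$ otherwise. ∎

Part (b) covers the usual weights of skewness one, such as those of the wild bootstrap (Mammen [14]). So the data-determined fourth moment of [10] cannot be replaced by a fixed one in Theorem 2.1. As an aside, the proof in Section 5 gives the same optimality for the two-term empirical Edgeworth expansion, although that expansion need not be a distribution function.
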